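# Sharp Limits on Parameter Estimation in a Recurrent Tumor Sequenced at Carrying Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the density-dependent model of tumor recurrence of Leder, Wang and Zhang, which starts from $n$ sensitive and $n^\beta$ resistant cells and has mutation rate $n^{-\alpha}$. Their estimators use the whole tumor at the moment of recurrence. We determine how late, and how small, a single biopsy can be. We work in their regime $\alpha+\beta>1$, with a positive death rate for resistant cells.

Suppose that the whole tumor is sequenced at time $n^\tau$, where $0<\tau<1$. The existing estimators of $\alpha$, $\beta$ and the resistant growth rate lose consistency when $\tau$ passes $1-\beta$. A third-moment statistic that cancels genetic drift gives consistent estimators for $\tau<1-\beta+(1-\alpha)/5$, without knowledge of the growth law. We prove that the fraction $1/5$ is optimal when the death rate is unknown. Beyond this threshold, no estimator based on the recurrence time and the clone sizes is consistent on any open set of parameters, even if growth is known to be logistic with a known capacity. If the death rate is known and only the biopsy is used, the threshold for $\alpha$ and $\beta$ has $1/3$ in place of $1/5$. We also find the corresponding thresholds for biopsies of $n^\sigma$ cells.

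## 1 Introduction

When a cancer returns after an initial response, its resistant cells may descend from cells that were present before treatment or from mutants that arose during it. The clones of the recurrent tumor record both contributions, but the record is not permanent. A tumor that has exhausted its space and resources stops growing while its cells continue to divide and die. This turnover removes some clones and randomizes the sizes of the others. Sequencing only part of the tumor loses further information.

Several authors have used clone sizes to estimate the parameters of recurrence. Leder, Sun, Wang and Zhang [13] built consistent estimators from the number of clones and Simpson's index in a model with constant rates. Leder, Wang and Zhang [14] added a carrying capacity and a pre-existing resistant clone, and obtained consistent estimators that do not require knowledge of the growth law. The theorems in both papers assume that the whole tumor is observed at the instant of recurrence. The timing matters much more in the second model, because clone frequencies stabilize under exponential growth but keep drifting at a carrying capacity.

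The effect of a plateau on genetic data has also been studied. Moeller et al. [15] described how variant allele frequencies pass from the shape typical of a growing population to that of a constant one. Cheek [3] analyzed the coalescent tree under generalized logistic growth. Wang, Weng, Foo and Wang [17] used a deterministic approximation to show how sampled branching times move from the expansion phase to the recent past. In population genetics, Kim et al. [11] and Terhorst and Song [16] proved lower bounds for inferring a population history from independent coalescence times or independent sites. Those bounds do not cover a single tumor, whose clones share one genealogy and interact through competition.

We study the model of [14] when one biopsy is taken at time $n^\tau$. For a biopsy of the whole tumor, we find four critical exponents.

| Value of $\tau$ | What is lost beyond it |
|---|---|
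| $1-\beta$ | Consistency of the estimators of $\alpha,\beta,\lambda_1$ in [14] |
| $1-\beta+(1-\alpha)/5$ | Any consistent estimation of these parameters from the biopsy and the recurrence time, when the resistant death rate is unknown |
| $1-\beta+(1-\alpha)/3$ | Any consistent estimation of $\alpha,\beta$ from the biopsy alone, when that death rate is known |
| $1-\beta+(1-\alpha)$ | The last clone acquired during treatment |

Here $\lambda_1$ is the resistant growth rate. We assume $\alpha+\beta>1$ and a positive resistant death rate. The two lower bounds concern open sets of parameters and growth laws that are continuously differentiable near capacity. Each is matched by an explicit estimator. In particular, the mutation rate can become impossible to estimate while polynomially many acquired clones are still present. To our knowledge, no thresholds of this kind were previously known for the model.

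The lower bounds rest on a Poisson approximation, in total variation, for the entire clone size spectrum of the interacting process. Its proof combines Kingman's description of neutral family sizes [12], the lookdown construction of Donnelly and Kurtz [8], and an entropy argument of Csiszár [6].

Section 2 defines the model and the data. Section 3 states the results on the deterministic system (Section 3.1), the stochastic system (Section 3.2), the estimators (Section 3.3) and the lower bounds (Section 3.4). Section 4 gives an example. All proofs are in the appendices.

## 2 Model

Let $Z_0(t)$ and $Z_1(t)$ count sensitive and resistant cells, with $Z_0(0)=n$ and $Z_1(0)=n_0:=\lfloor n^\beta\rfloor$. The value of $n$ is known. The carrying capacity is $K=kn$.

A sensitive cell divides at rate $r_0$ and dies at rate $d_0$, and we put $\lambda_0=r_0-d_0$. At rate $\mu=n^{-\alpha}$ it also produces an additional resistant cell, which founds a new *acquired clone*. A resistant cell divides at rate
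$$b(t)=\Phi\big((Z_0(t)+Z_1(t))/K\big)$$
and dies at rate $d_1$. The descendants of the initial resistant cells form the *pre-existing clone*, of size $Z_\beta(t)$. We write $X_i=Z_i/K$.

**Assumption 2.1.**

- (A1) We have $\lambda_0<0<\lambda_1$, $d_1>0$, $k>1$, $\alpha,\beta\in(0,1)$ and $\alpha+\beta>1$.
- (A2) We have $\Phi=(d_1+\lambda_1g)^+$, where $g:[0,\infty)\to\mathbb R$ is Lipschitz and non-increasing, $g(0)=1$, $g(1)=0$, and $g(z)\ge1-z$ on $[0,1]$.

This assumption is in force throughout. Every growth law allowed in [14] satisfies (A2), and logistic growth is the case $g(z)=1-z$. We do not need the condition $\beta>1+\lambda_1/\lambda_0$ of [14].

The deterministic counterpart of the process has $y_0(t)=e^{\lambda_0t}/k$, $\bar b=\Phi(y_0+y_1)$, and
$$\dot y_1=(\bar b-d_1)y_1+\mu y_0,\qquad \dot y_\beta=(\bar b-d_1)y_\beta,\qquad y_1(0)=y_\beta(0)=n_0/K. \tag{2.1}$$
The recurrence times are $\gamma_n=\inf\{t:Z_1(t)=n\}$ and $\zeta_n=\inf\{t:Ky_1(t)=n\}$.

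**The data.** Fix $\tau\in(0,1)$ and $\sigma\in(0,1]$. The dynamics continue unchanged until time $T=n^\tau$, by which point the sensitive cells are extinct with high probability. We then sample $m$ cells uniformly without replacement. If $\sigma<1$, we take $m=\lfloor n^\sigma\rfloor$. If $\sigma=1$, we take the whole tumor, so $m=Z_1(T)$.

Let $\xi_i$ be the number of acquired clones with exactly $i$ sampled cells, and put
$$S_j=\sum_{i\ge1}\binom ij\xi_i,\qquad j\ge0.$$
The sample contains $S_0$ acquired clones, $S_1$ acquired cells, and $m-S_1$ cells of the pre-existing clone. We call $(Z_1(T),\xi)$ the *biopsy* and $(\gamma_n,Z_1(T),\xi)$ the *full data*.

The results depend on $\tau$ and $\sigma$ through
$$u=\big(\tau-(1-\beta)\big)^+,\qquad v=\max\{u,\ \beta-\sigma\}. \tag{2.2}$$
The exponent $u$ measures the amount of drift. The exponent $v$ measures the loss of clones through drift and sampling together. For the whole tumor, $v=u$.

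**Notation.** We set
$$M=\frac n{n_0},\qquad p=n^{1-\alpha-\beta},\qquad t_0=\frac{3\log n}{\min\{\lambda_1,|\lambda_0|\}},$$
$$R(t)=\int_0^t(b(s)-d_1)\,ds,\qquad J(t)=\int_0^t\mu Z_0(s)e^{-R(s)}\,ds.$$
Define $\bar R$ and $\bar J$ in the same way from $\bar b$ and $Ky_0$.

Positive constants $c,C$ may change from line to line, and $n$ is always large. The symbol $\asymp$ means equality up to bounded positive factors. For fixed $g$, the estimates are uniform over compact sets of parameters satisfying the stated conditions. Estimators are set to zero where their formulas are undefined.

## 3 Theoretical Results

### 3.1 Asymptotic Behavior of the Deterministic System

By time $t_0$ the deterministic tumor has reached its plateau, and acquired clones make up a fraction of order $p$.

**Proposition 1.** *For all $t\ge0$,*
$$y_0(t)+y_1(t)<1,\qquad e^{-\bar R(t)}\asymp e^{-\lambda_1t}+M^{-1}.$$
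*Moreover, $1-y_1(t)\le1/n$ for $t\ge t_0$, and*
$$\zeta_n=\lambda_1^{-1}\log M+O(1),\qquad P_n:=y_1(t_0)-y_\beta(t_0)\asymp p.$$

*Proof.* See Appendix A.

### 3.2 Asymptotic Behavior of the Stochastic System

We first extend to the plateau a ratio approximation of the kind proved in [1, 14].

**Proposition 2.** *Let $t_0\le t_1=o(n)$ and $\varepsilon=((M+t_1)/n)^{1/2}$. Then*
$$\sup_{t\le t_1}\left(|R(t)-\bar R(t)|+\Big|\frac{X_1(t)}{y_1(t)}-1\Big|+\Big|\frac{X_\beta(t)}{y_\beta(t)}-1\Big|\right)=O_P(\varepsilon).$$
*Also, $\gamma_n-\zeta_n=O_P(n^{-\beta/2})$ and $\mathbb P(Z_0(t_0)>0)\le n^{-2}$.*

*Proof.* See Appendix B.

Taking $t_1=t_0$ gives the convergence exponent $\beta/2$ for the pre-existing clone. Theorem 1 of [14] gives exponents below $\min\{\beta/2,\alpha+\beta-1\}$.

The next result identifies combinations of clone sizes from which the drift cancels.

**Proposition 3.** *There are positive constants $c_1,c_2,c_3$, independent of $\tau$ and $\sigma$, with the following properties.*

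*(i) If $v<1-\alpha$, then*
$$S_1=(c_1+o_P(1))\,\frac m{n_0}\,n^{1-\alpha}.$$

*(ii) If $u+2v<1-\alpha$, then*
$$\frac{S_2}{S_1}-\frac{d_1Tm}{Z_1(T)}=(c_2+o_P(1))\,\frac m{n_0}.$$

*(iii) If $2u+3v<1-\alpha$, then*
$$\frac{S_3}{S_1}-\Big(\frac{S_2}{S_1}\Big)^2=(c_3+o_P(1))\Big(\frac m{n_0}\Big)^2.$$

*Proof.* See Appendix C.

For the lower bounds we need the full law of $\xi$. Let $\bar m=\lfloor n^\sigma\rfloor$ if $\sigma<1$, and $\bar m=K$ if $\sigma=1$. Put
$$f=\frac{\bar m}K,\qquad W=fd_1(T-t_0),\qquad \psi_w(j)=\frac{w^{j-1}}{(1+w)^{j+1}}\quad(j\ge1).$$
For $s\in[0,t_0]$, define
$$w(s)=W+f\int_s^{t_0}\bar b(t)e^{\bar R(t_0)-\bar R(t)}\,dt,\qquad \pi(ds)=\frac{d\bar J(s)}{\bar J(t_0)}. \tag{3.1}$$
Let $\mathrm{Poi}(\eta)$ denote the law of independent Poisson variables with means $\eta(1),\eta(2),\dots$.

**Proposition 4.** *If $v>0$, the total variation distance between the law of $\xi$ and $\mathrm{Poi}(\eta)$ tends to zero, where*
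$$\eta(j)=\bar mP_n\int\psi_{w(s)}(j)\,\pi(ds).$$

*Proof.* See Appendix D.

### 3.3 Construction of Estimators

Applied to the biopsy, the estimators of [14] are
$$\hat\alpha=1-\log_nS_0,\qquad \hat\beta=1-\hat\alpha-\log_n\log\frac m{m-S_1},\qquad \hat\lambda_1=\frac{(1-\hat\beta)\log n}{\gamma_n}.$$

**Proposition 5.** *If $v<1-\alpha$, then $\log S_0=(1-\alpha-v)\log n+O_P(1)$, and*
$$(\hat\alpha,\hat\beta,\hat\lambda_1)\xrightarrow{P}\Big(\alpha+v,\ \beta-v,\ \lambda_1\frac{1-\beta+v}{1-\beta}\Big).$$
*If $v>1-\alpha$, then $\mathbb P(S_0=0)\to1$.*

*Proof.* See Appendix E.

These estimators therefore require $v=0$, that is, $\tau\le1-\beta$ and $\sigma\ge\beta$. To go further, we estimate the scale $m/n_0$ by
$$D=\begin{cases}S_2/S_1,&\text{if }S_2/S_1>(mT/n)\log n,\\[3pt] \big(S_3/S_1-(S_2/S_1)^2\big)^{1/2},&\text{otherwise.}\end{cases}$$
We then set
$$\tilde\alpha=1-\log_n\frac{S_1}D,\qquad \tilde\beta=\log_n\frac mD,\qquad \tilde\lambda_1=\frac{(1-\tilde\beta)\log n}{\gamma_n}. \tag{3.2}$$
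These formulas do not use $g$, $k$ or any of the rates. Define
$$\Lambda=\begin{cases}2v,&\tau<1-\beta,\\ 2u+3v,&\tau\ge1-\beta.\end{cases}$$

**Theorem 1.**

*(a) If $\Lambda<1-\alpha$, the estimators (3.2) are consistent, with errors $O_P(1/\log n)$.*

*(b) Suppose that $d_1$ is known, and replace $D$ by $S_2/S_1-d_1Tm/Z_1(T)$. Then the same conclusion holds whenever $u+2v<1-\alpha$.*

*Proof.* See Appendix E.

### 3.4 Lower Bounds

Our main result shows that these thresholds are optimal. It rules out pointwise consistency, which is the notion used in [14].

**Theorem 2.** *Fix $\tau,\sigma,k$ and $g$, all known, and suppose that $g$ is continuously differentiable near $1$.*

*(a) Fix also the ratios $r_0/\lambda_1$ and $d_0/\lambda_1$, so that the unknown parameter is $\theta=(\alpha,\beta,\lambda_1,d_1)$. Let $\mathcal O$ be a nonempty open set of parameters on which (A1) holds and $\Lambda>1-\alpha$. Then none of $\alpha,\beta,\lambda_0,\lambda_1$ has an estimator, based on the full data, that is consistent at Lebesgue almost every point of $\mathcal O$.*

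*(b) Suppose instead that only $(\alpha,\beta)$ is unknown. Let $\mathcal O$ be a nonempty open set of such pairs on which (A1) holds and $u+2v>1-\alpha$. Then neither $\alpha$ nor $\beta$ has an estimator, based on the biopsy, that is consistent at almost every point of $\mathcal O$.*

*Proof.* See Appendix F.

For the whole tumor the thresholds are $5u=1-\alpha$ and $3u=1-\alpha$, and they have a simple interpretation. About $n^{1-\alpha-u}$ acquired clones survive. By Proposition 4, their sizes follow a mixture of geometric laws whose means have relative spread $n^{-u}$. This spread is what remains of the growth phase.

If $d_1$ is known, it suffices to detect a relative shift of order $n^{-u}$ in the mean, which takes $n^{2u}$ clones. If $d_1$ is unknown, it absorbs that shift, and the spread itself must be detected. This takes $n^{4u}$ clones, in line with the fourth-root phenomenon for mixtures found by Chen [4].

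## 4 An Example

Take logistic growth with $\alpha=0.8$ and $\beta=0.5$, the values simulated in [14]. For the whole tumor, the four critical values of $\tau$ are $0.5$, $0.54$, $17/30$ and $0.7$.

With $d_1$ unknown, the critical sample exponent is $\sigma=0.4$ when $\tau<0.5$. It is $\sigma=0.1+2\tau/3$ when $0.5<\tau<0.54$. It thus jumps from $0.4$ to $13/30$ at $\tau=0.5$, because pairs of cells from one acquired clone no longer suffice and triples are needed. For $\tau>0.54$, no sample is large enough.

At $\tau=0.6$ the tumor still contains about $n^{0.1}$ acquired clones. Nevertheless, the proof of Theorem 2 shows that no test consistently separates neighborhoods of
$$(\alpha,\beta,\lambda_1,d_1)=(0.8,\,0.5,\,0.5,\,1)\quad\text{and}\quad(0.6,\,0.7,\,0.3,\,1).$$
The two mutation rates differ by the factor $n^{0.2}$.

We do not settle the cases of equality in the thresholds, and we give no estimator of $\lambda_0$. The lower bounds concern the data of Section 2. They do not cover serial measurements of tumor size or mutations within resistant clones.

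## A Proof of Proposition 1

The sum $y_0+y_1$ starts below $1$. At a first time where it equaled $1$, its derivative would be $(\lambda_0+\mu)y_0<0$, which is impossible. Hence $y_0+y_1<1$ and $0\le\bar R'\le\lambda_1$. Solving (2.1) gives
$$Ky_\beta=n_0e^{\bar R},\qquad Ky_1=e^{\bar R}(n_0+\bar J). \tag{A.1}$$
For $t\ge1$ we have $\bar J(t)\asymp n^{1-\alpha}=o(n_0)$. In particular, $e^{-\bar R(t)}\ge\max\{e^{-\lambda_1t},n_0/K\}$ and $y_1(t)\le Ce^{\lambda_1t}/M$ for all $t$.

Let $z=1/y_1-1$. By (A2),
$$\dot z\le-\lambda_1(1-y_0)z+\lambda_1y_0.$$
Since $y_0$ is integrable,
$$z(t)\le C\big(Me^{-\lambda_1t}+e^{-\min\{\lambda_1,|\lambda_0|\}t/2}\big).$$
Together with (A.1), this gives the upper bound on $e^{-\bar R}$. It also gives $1-y_1(t)\le Cn^{-3/2}$ for $t\ge t_0$, and $\zeta_n\le\lambda_1^{-1}\log M+C$. The lower bound on $\zeta_n$ follows from $y_1(t)\le Ce^{\lambda_1t}/M$. Finally,
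$$P_n=e^{\bar R(t_0)}\bar J(t_0)/K\asymp p.\qquad\blacksquare$$

## B Proof of Proposition 2

The sensitive population is a subcritical linear birth–death process. Therefore $\mathbb EZ_0(t_0)\le n^{-2}$ and
$$\mathbb E\big(X_0(t)-y_0(t)\big)^2\le Cy_0(t)/K. \tag{B.1}$$
It follows that $\mathcal E:=\int_0^\infty|X_0-y_0|\,dt=O_P(n^{-1/2})$.

Put $Y=e^{-R}Z_1/n_0$ and $\bar Y=1+\bar J/n_0=1+O(p)$. Then $Y=1+J/n_0+\mathcal N$, where $\mathcal N$ is a local martingale with
$$d\langle\mathcal N\rangle=n_0^{-2}e^{-2R}\big[(b+d_1)Z_1+\mu Z_0\big]\,dt.$$
Let $\rho$ be the first time that $|R-\bar R|\ge1$ or $Y\notin(1/2,2)$, truncated at $t_1$. Proposition 1 gives
$$\mathbb E\langle\mathcal N\rangle_\rho\le\frac C{n_0}\int_0^{t_1}e^{-\bar R}\,dt+\frac{Cp}{n_0}\le C\varepsilon^2.$$
Let $\Delta=\sup_{t\le\rho}|R-\bar R|$. Up to time $\rho$ we have $|J-\bar J|/n_0\le Cp(\Delta+\mathcal E)$. Doob's inequality therefore yields
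$$\Delta':=\sup_{t\le\rho}|\log(Y/\bar Y)|\le Cp\Delta+O_P(\varepsilon). \tag{B.2}$$

We now use the monotonicity of $\Phi$. By (A.1), $X_1/y_1=e^{R-\bar R}Y/\bar Y$. Whenever $R-\bar R>\Delta'$, we have $X_1>y_1$, and so
$$(R-\bar R)'\le\Phi(X_0+y_1)-\Phi(y_0+y_1)\le C|X_0-y_0|.$$
The symmetric bound holds whenever $R-\bar R<-\Delta'$. Hence $\Delta\le\Delta'+C\mathcal E$. Since $p\to0$, (B.2) gives $\Delta+\Delta'=O_P(\varepsilon)$, and thus $\rho=t_1$ with high probability. This proves the estimates for $R$ and $X_1$.

The process $Y_\beta=e^{-R}Z_\beta/n_0$ is a local martingale that starts at $1$ and has $\langle Y_\beta\rangle\le\langle\mathcal N\rangle$. The estimate for $X_\beta/y_\beta=e^{R-\bar R}Y_\beta$ follows.

Finally, $y_1$ is increasing. On a small fixed neighborhood of $\zeta_n$, the sum $y_0+y_1$ is bounded away from $1$, so $(\log y_1)'\ge c$ there. The estimate for $X_1/y_1$ with $t_1=t_0$ now gives $\gamma_n-\zeta_n=O_P(n^{-\beta/2})$. $\blacksquare$

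We record a consequence for later use. Since $\bar R(t_1)-\bar R(t_0)\le\log(y_1(t_1)/y_1(t_0))\le2/n$, we have, uniformly in $t\in[t_0,t_1]$,
$$\frac{Z_1(t)}K=1+O_P(\varepsilon),\qquad b(t)=d_1+O_P(\varepsilon),\qquad R(t_1)-R(t)=O_P(\varepsilon). \tag{B.3}$$

## C Proof of Proposition 3

**Sampling as a death phase.** After time $T$, set the birth and mutation rates to zero. Let cells die at rate $d_1$ until the time $T'$ at which $m$ remain. The survivors form a uniform sample, and $T'=T$ if $\sigma=1$. Extend $R$ and $J$ to $[0,T']$ using these rates, and define the increasing processes
$$B(t)=\int_0^tbe^{-R}\,ds,\qquad B^*(t)=1+\int_0^td_1e^{-R}\,ds=B(t)+e^{-R(t)}.$$

If $\sigma<1$, then $e^{-d_1(T'-T)}$ is the $(m+1)$th smallest of $Z_1(T)$ independent uniform variables. Thus, for every $\sigma$,
$$e^{R(T')-R(T)}=\frac m{Z_1(T)}\big(1+O_P(m^{-1/2})\big),\qquad e^{R(T')}=\frac m{n_0}(1+o_P(1)). \tag{C.1}$$
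Propositions 1 and 2 then give $J(T')=O_P(n^{1-\alpha})$, $B(T')=O_P(n^u)$ and $B^*(T')=O_P(n^v)$.

For $L>1$, put $L_J=Ln^{1-\alpha}$, $L_B=Ln^u$ and $L_*=Ln^v$. Let $\rho$ be the first time that $J$, $B$ or $B^*$ reaches its respective level, truncated at $T'$. We can make $\limsup_n\mathbb P(\rho<T')$ arbitrarily small by taking $L$ large.

**Martingale estimates.** Let $x_i(t)$ be the acquired clone sizes, and put $U_j=e^{-jR}\sum_i\binom{x_i}j$ for $j\ge1$. Then $S_j=e^{jR(T')}U_j(T')$. The identities
$$x\binom x{j-1}=j\binom xj+(j-1)\binom x{j-1},\qquad x\binom{x-1}{j-1}=j\binom xj$$
show that
$$dU_1=dJ+d\mathcal M_1,\qquad dU_j=(j-1)U_{j-1}\,dB+d\mathcal M_j\quad(j\ge2), \tag{C.2}$$
where the $\mathcal M_j$ are local martingales.

Let $a_j$ be the supremum of $\mathbb EU_j(\rho')$ over stopping times $\rho'\le\rho$. Changing variables to the level reached by $B$, or by $B^*$, gives
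$$\mathbb E\int_0^\rho U_j\,dB\le L_Ba_j,\qquad \mathbb E\int_0^\rho U_j\,dB^*\le L_*a_j.$$
Localization and Fatou's lemma in (C.2) give, by induction,
$$a_j\le(j-1)!\,L_JL_B^{j-1}. \tag{C.3}$$

For integers $x\ge1$, with $j'=\max\{j-1,1\}$,
$$x\binom x{j-1}^2\le C\sum_{l=j'}^{2j-1}\binom xl,\qquad x\binom{x-1}{j-1}^2\le C\sum_{l=j}^{2j-1}\binom xl.$$
Summing the squared jumps due to births, deaths and mutations therefore gives
$$d\langle\mathcal M_j\rangle\le C\sum_{l=j'}^{2j-1}e^{-(2j-1-l)R}U_l\,dB+C\sum_{l=j}^{2j-1}e^{-(2j-1-l)R}U_l\,dB^*+\mathbf 1_{\{j=1\}}e^{-R}\,dJ.$$
Before $\rho$ we have $e^{-R}\le L_*$. Since also $L_B\le L_*$,
$$\mathbb E\langle\mathcal M_j\rangle_\rho\le CL_JL_B^{j-1}L_*^j,\qquad j=1,2,3. \tag{C.4}$$

Now set
$$H_1=U_1,\qquad H_2=U_2-BU_1,\qquad H_3=U_3-2BU_2+B^2U_1.$$
These are random-clock versions of the polynomial martingales of linear birth–death processes; compare [9]. By (C.2),
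$$\begin{aligned}dH_2&=-B\,dJ+d\mathcal M_2-B\,d\mathcal M_1,\\ dH_3&=B^2\,dJ+d\mathcal M_3-2B\,d\mathcal M_2+B^2\,d\mathcal M_1.\end{aligned}$$
Applying (C.4) and letting $L$ grow, we obtain, for $j=1,2,3$,
$$H_j(T')=\int_0^T(-B)^{j-1}\,dJ+O_P\big(n^{(1-\alpha+(j-1)u+jv)/2}\big). \tag{C.5}$$

**The limits.** Put
$$R_\infty(t)=\int_0^t(\Phi(y_0)-d_1)\,ds,\qquad B_\infty(t)=\int_0^t\Phi(y_0)e^{-R_\infty}\,ds.$$
The function $B_\infty$ is strictly increasing. It is bounded because $R_\infty'\ge\lambda_1(1-1/k)$. Let $c_1=\int_0^\infty e^{\lambda_0t-R_\infty(t)}\,dt$, and let $\Upsilon$ have density $e^{\lambda_0t-R_\infty(t)}/c_1$.

On bounded time intervals, $R\to R_\infty$ and $B\to B_\infty$ uniformly in probability. With high probability, $e^{-R(t)}\le C(e^{-\lambda_1t}+1/M)$ on $[0,t_0]$ and $J$ is constant after $t_0$. Using also $\mathcal E\xrightarrow{P}0$, we conclude that
$$B(t_0)\xrightarrow{P}B_\infty(\infty),\qquad n^{\alpha-1}\int_0^TB^i\,dJ\xrightarrow{P}c_1\mathbb E\big[B_\infty(\Upsilon)^i\big]\quad(i=0,1,2).$$
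The error in (C.5) is $o_P(n^{1-\alpha})$ when $(j-1)u+jv<1-\alpha$. Taking $j=1$ and using (C.1) proves (i).

For (iii), the terms involving $B$ cancel exactly:
$$\frac{U_3}{U_1}-\Big(\frac{U_2}{U_1}\Big)^2=\frac{H_3}{H_1}-\Big(\frac{H_2}{H_1}\Big)^2.$$
At time $T'$ the right side converges in probability to $c_3=\operatorname{Var}B_\infty(\Upsilon)>0$. Multiplying by $e^{2R(T')}$ proves (iii).

For (ii), write
$$\frac{S_2}{S_1}=e^{R(T')}\Big(B(t_0)+\frac{H_2(T')}{H_1(T')}\Big)+e^{R(T')}\int_{t_0}^Tbe^{-R}\,dt.$$
The first term is $(c_2+o_P(1))m/n_0$, where $c_2=B_\infty(\infty)-\mathbb EB_\infty(\Upsilon)>0$. By (B.3) and (C.1), the second term is
$$\frac{d_1(T-t_0)m}{Z_1(T)}\Big(1+O_P\big(n^{(v-\beta)/2}\big)\Big).$$
Its difference from $d_1Tm/Z_1(T)$, divided by $m/n_0$, is $O_P(t_0/M+n^{u+(v-\beta)/2})$. This tends to zero because $2u+v\le u+2v<1-\alpha<\beta$. $\blacksquare$

## D Proof of Proposition 4

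Assume $v>0$, and put
$$\delta=(T/n+n^{-\sigma})^{1/2},\qquad h=\frac1{1+W},\qquad q=fh,\qquad \bar a=qK=\bar mh.$$
Then
$$\frac1{\bar a}=\frac1{\bar m}+\frac{d_1(T-t_0)}K\asymp\delta^2\asymp n^{v-\beta}. \tag{D.1}$$
In particular, $\delta\to0$, $q\to0$ and $n^{-\beta/2}=o(\delta)$. Proposition 2 holds on $[0,2T]$ with error $O_P(\delta)$.

Let $Q$ be the law with $Q(0)=1-q$ and $Q(j)=qh(1-h)^{j-1}$ for $j\ge1$. Replace each acquired cell alive at time $t_0$ by an independent $Q$-distributed number of cells of the same clone. Denote the resulting spectrum by $\xi^\circ$. We compare $\xi$ with $\xi^\circ$, and then $\xi^\circ$ with $\mathrm{Poi}(\eta)$.

Both steps use the following argument of Csiszár [6]. Diaconis and Freedman [7] give related bounds.

**Lemma 1.** *Condition $N$ independent, identically distributed discrete variables on a permutation-invariant event $E$. This changes the joint law of any $j$ of them by at most $\big((j/N)\log(1/\mathbb P(E))\big)^{1/2}$ in total variation.*

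*Proof.* The conditioned law has relative entropy $\log(1/\mathbb P(E))$ with respect to the product law. Relative entropy with respect to a product law is superadditive over disjoint blocks. There are $\lfloor N/j\rfloor\ge N/(2j)$ disjoint blocks of size $j$, all with the same law. Pinsker's inequality completes the proof. $\blacksquare$

We also use the bound
$$-\log\mathbb P\big(\mathrm{Bin}(N,x)=i\big)\le\log(N+1)+\frac{(i-Nx)^2}{Nx(1-x)}. \tag{D.2}$$
It follows from the method of types [5, Section 11.1], since relative entropy is at most the $\chi^2$ divergence.

### The plateau

**Lemma 2.** *Let the biopsy be taken at a deterministic time $T^*=T(1+O(\delta))$. Condition on the history up to $t_0$ and on the path of $Z_1$ up to $T^*$. The total variation distance between the conditional laws of $\xi$ and $\xi^\circ$ is then $o_P(1)$.*

*Proof.* We may assume that $Z_0(t_0)=0$. Number the $N=Z_1(t_0)$ cells alive at time $t_0$. Let $\nu_i$ count the sampled descendants of cell $i$, and let $A$ be the number of nonzero $\nu_i$.

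*Step 1: given $A$, the vector $\nu$ is uniform among vectors with sum $m$ and $A$ nonzero entries.* This is a form of Kingman's formula [12], which we verify directly. Under the conditioning, each birth or death affects a uniformly chosen cell. Suppose that, at total size $z$, each vector of descendant counts with $l$ nonzero entries has probability $F(l)$. After a birth, such a vector has probability $F(l)(z+1-l)/z$. After a death, it has probability
$$\big[F(l)(z-1+l)+F(l+1)(N-l)\big]/z.$$
Both expressions depend only on $l$. The property holds at time $t_0$, and sampling is a sequence of deaths, so the claim follows.

*Step 2: the size of $A$.* Trace the sample backward in time. At a birth that raised the population to size $z$, two of $l$ lineages merge with probability $l(l-1)/(z(z-1))$. For $l\ge2$, the increment of $1/l$ therefore has mean $1/(z(z-1))$. Its variance is at most $1/(l(l-1)z(z-1))$.

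Let $\Theta$ be the sum of $1/(z(z-1))$ over all births in $(t_0,T^*]$. The number of these births is $\int_{t_0}^{T^*}bZ_1\,dt+O_P(\sqrt{nT})$. By (B.3),
$$\Theta=\frac{1-h}{\bar a}(1+O_P(\delta)),\qquad m=\bar m(1+O_P(\delta)),\qquad N=K(1+O_P(\delta)).$$

Stop the backward chain if it reaches $\bar a/2$ or fewer lineages. By Doob's inequality, the martingale part of its reciprocal is uniformly $O_P(\Theta^{1/2}/\bar a)=o_P(1/\bar a)$. Since $1/m+\Theta=(1+o_P(1))/\bar a$, with high probability the chain is not stopped. Hence
$$\frac1A=\frac1m+\Theta+O_P\Big(\frac{\Theta^{1/2}}{\bar a}\Big).$$
Multiplying by $mh$ gives $mh/A=1+O_P(\delta\sqrt{1-h})$. Consequently,
$$\frac{(A-mh)^2}{mh(1-h)}=O_P(1),\qquad \frac{(A-Nq)^2}{Nq(1-q)}=O_P(1). \tag{D.3}$$

*Step 3: removing the conditioning.* Fix the value of $A$. By Step 1, $\nu$ has the law $Q^{\otimes N}$ conditioned on the event $E$ that the sum is $m$ and there are $A$ nonzero entries. This event has probability
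$$Q^{\otimes N}(E)=\mathbb P\big(\mathrm{Bin}(N,q)=A\big)\cdot\frac Am\cdot\mathbb P\big(\mathrm{Bin}(m,h)=A\big).$$
By (D.2) and (D.3), $-\log Q^{\otimes N}(E)=O_P(\log n)$. By Propositions 1 and 2, the acquired cells form a fraction $O_P(p+n^{-\beta/2})$ of the $N$ cells. This fraction is polynomially small, so Lemma 1 applied to their coordinates proves the claim. $\blacksquare$

### The growth phase

**Lemma 3.** *The total variation distance between the law of $\xi^\circ$ and $\mathrm{Poi}(\eta)$ tends to zero.*

*Proof.* Introduce a *linear model* with $n_0$ initial resistant cells, birth rate $\bar b(t)$ and death rate $d_1$. New clones arrive as a Poisson process of rate $\mu Ky_0(t)$. In this model $R=\bar R$ and $J=\bar J$. The martingale bounds of Appendix B therefore give the same estimates for $X_1/y_1$ and $X_\beta/y_\beta$ on $[0,t_0]$.

*Step 1: the linear model gives exactly $\mathrm{Poi}(\eta)$.* By Kendall's formula [10], the size $G$ at time $t_0$ of a clone founded at time $s$ satisfies
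$$1-\mathbb Ez^G=\frac{e^{\bar R(t_0)-\bar R(s)}(1-z)}{1+(1-z)\int_s^{t_0}\bar b(t)e^{\bar R(t_0)-\bar R(t)}\,dt}.$$
The corresponding expression for $Q$ is $f(1-z)/(1+W(1-z))$. Composing the generating functions, we find that the clone has size $j\ge1$ after replacement with probability $fe^{\bar R(t_0)-\bar R(s)}\psi_{w(s)}(j)$. Since $fe^{\bar R(t_0)}\bar J(t_0)=\bar mP_n$, Poisson marking proves the claim.

*Step 2: reduction to a sample of fixed size.* We can generate $\xi^\circ$ by keeping each cell with probability $q$ and then giving each kept acquired cell a geometric family. Let $a=\lfloor\bar a\rfloor$. By (D.2) and Lemma 1, conditioning on keeping exactly $a$ resistant cells changes the law of the kept acquired cells by $o(1)$. This holds in both models. It thus suffices to compare the acquired clone spectra of uniform samples of size $a$ at time $t_0$.

*Step 3: the lookdown construction.* Following [8], list the clone labels of the $z$ resistant cells as a word, and update the word as follows.

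- At a death, delete the last letter.
- At a mutation, insert a new label at a uniformly chosen position.
- At a birth, choose a uniform pair $i<j\le z+1$ and insert a copy of letter $i$ at position $j$.

Given the history of clone sizes, the word is uniformly arranged. Deaths and mutations clearly preserve this property. For a birth in a clone of size $x$, every possible new word arises from exactly $\binom{x+1}2$ choices of an old word and a pair, so uniformity is again preserved. The number of possible words is multiplied by $(z+1)/(x+1)$. The clone is therefore chosen with probability
$$\frac{z+1}{x+1}\cdot\frac{\binom{x+1}2}{\binom{z+1}2}=\frac xz,$$
as required. Hence the first $a$ letters form a uniform sample.

With high probability, $Z_1\ge n_0/2>a$ throughout $[0,t_0]$. The spectrum of the first $a$ letters is then determined by the point process of insertions at positions at most $a$. Its marks $e$ have the intensities $\kappa_e$ below, which we compare with deterministic intensities $\bar\kappa_e$.

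| Mark | $\kappa_e$ | $\bar\kappa_e$ |
|---|---|---|
| Birth with pair $i<j\le a$ | $2b/(Z_1+1)$ | $2\bar b/(Ky_1)$ |
| Mutation at position $j\le a$ | $\mu Z_0/(Z_1+1)$ | $\mu y_0/y_1$ |

*Step 4: comparison of the insertions.* We have $\bar b\ge d_1$ and $\int_0^{t_0}(Ky_1)^{-1}\,dt\le C/n_0$. By Proposition 2, uniformly on $[0,t_0]$,
$$\Big(\frac{\kappa_e}{\bar\kappa_e}-1\Big)^2\le O_P(1)\times\begin{cases}n^{-\beta}+(X_0-y_0)^2&\text{for births,}\\ n^{-\beta}+(X_0/y_0-1)^2&\text{for mutations.}\end{cases}$$
Using (B.1) and $a\asymp n^{\beta-v}$, we obtain
$$\mathcal H:=\sum_e\int_0^{t_0}\frac{(\kappa_e-\bar\kappa_e)^2}{\bar\kappa_e}\,dt=O_P\big(a^2n^{-2\beta}+apn^{-\beta}\big)=o_P(1).$$

A point process with intensities $\kappa_e$ has relative entropy at most $\mathbb E\mathcal H$ with respect to the Poisson process with intensities $\bar\kappa_e$. This follows from the likelihood formula [2, Chapter VI] and the inequality $x\log x-x+1\le(x-1)^2$. Jensen's inequality allows the intensities to be taken in any larger filtration.

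To apply this bound, stop when the accumulated integral in $\mathcal H$ reaches a fixed $\epsilon>0$ or when $Z_1\le a$. Continue from that time with the Poisson process. The modified process agrees with the original one with probability tending to $1$. By Pinsker's inequality, it is within $\sqrt{\epsilon/2}$ of the Poisson process in total variation. Since $\epsilon$ is arbitrary, the original insertion process is within $o(1)$ of the Poisson process.

The same argument applies to the linear model, with $\bar b$ and $Ky_0$ in place of $b$ and $Z_0$. The two sample spectra are therefore within $o(1)$ of each other. $\blacksquare$

Lemmas 2 and 3 prove Proposition 4.

## E Proofs of Proposition 5 and Theorem 1

**Proposition 5.** If $v=0$, then $S_0$ is at most the total number of mutations, which is $O_P(n^{1-\alpha})$. If $v>0$, Proposition 4 applies, and
$$\sum_j\eta(j)\le\frac{\bar mP_n}{1+W}=\bar aP_n\asymp n^{1-\alpha-v}.$$
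This gives the upper bound on $S_0$ and the assertion for $v>1-\alpha$.

Now suppose that $v<1-\alpha$. By (C.1) and (C.3), $S_2=O_P\big((m/n_0)^2n^{1-\alpha+u}\big)$. The Cauchy–Schwarz inequality and Proposition 3(i) give
$$\frac1{S_0}\le\frac{S_1+2S_2}{S_1^2}=O_P\big(n^{\alpha-1}(n_0/m+n^u)\big)=O_P\big(n^{\alpha-1+v}\big).$$
Proposition 3(i) also gives $\log(m/(m-S_1))=(c_1+o_P(1))p$. By Propositions 1 and 2,
$$\gamma_n=\lambda_1^{-1}(1-\beta)\log n+O_P(1). \tag{E.1}$$
Substituting these estimates yields the three limits. $\blacksquare$

**Theorem 1.** By Proposition 3(i) and (E.1), it suffices to show that $Dn_0/m$ converges in probability to a positive constant. In part (b), this is Proposition 3(ii).

In part (a), the condition $\Lambda<1-\alpha$ implies $u+2v<1-\alpha$, so Proposition 3(ii) applies.

If $\tau<1-\beta$, then $T\log n=o(M)$. Hence $S_2/S_1=(c_2+o_P(1))m/n_0$, and the first case in the definition of $D$ occurs with high probability.

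If $\tau\ge1-\beta$, then $S_2/S_1=O_P(mT/n)$. The second case occurs with high probability, and Proposition 3(iii) gives the limit $\sqrt{c_3}$. $\blacksquare$

## F Proof of Theorem 2

We construct two priors, with different values of $\beta$, that cannot be separated by a consistent test. Two further lemmas are needed.

**Lemma 4.** *Let $w>0$, and let $\omega$ be a random variable with $|\omega-w|\le\ell\le w/2$. Then*
$$\chi^2:=\sum_{j\ge1}\frac{(\mathbb E\psi_\omega(j)-\psi_w(j))^2}{\psi_w(j)}\le\frac{C\ell^2}{w(1+w)^2}.$$
*If in addition $\mathbb E\omega=w$, then $\chi^2\le C\ell^4/(w^2(1+w)^3)$.*

*Proof.* For $x,x'\in[w-\ell,w+\ell]$, summing geometric series gives
$$\sum_{j\ge1}\frac{\psi_x(j)\psi_{x'}(j)}{\psi_w(j)}=\frac{1+w}{(1+x)(1+x')}\sum_{l\ge0}\left(\frac{(x-w)(x'-w)}{w(1+w)}\right)^l.$$
Put $e_l=\mathbb E[(\omega-w)^l/(1+\omega)]$ for $l\ge1$. Note that $\mathbb E[1/(1+\omega)]-1/(1+w)=-e_1/(1+w)$. Integrate the identity in both variables against the law of $\omega$ minus the point mass at $w$. The result is
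$$\chi^2=e_1^2\Big(\frac1{1+w}+\frac1w\Big)+(1+w)\sum_{l\ge2}\frac{e_l^2}{(w(1+w))^l}.$$
The bound $|e_l|\le2\ell^l/(1+w)$ proves the first claim. If $\mathbb E\omega=w$, then $e_1=-e_2/(1+w)$, which proves the second. $\blacksquare$

**Lemma 5.** *Suppose that $g$ is continuously differentiable near $1$, and let $T\le T^*\le2T$. There is a deterministic law $\varpi$, depending on $n$ and the parameters, with the following properties. Given the history up to $t_0$, the law of $Z_1(T^*)$ is within $o_P(1)$ of $\varpi$ in total variation. Moreover, $\varpi(z)\ge c/\sqrt n$ for all integers $z$ with $|z-K|\le\sqrt n$.*

*Proof.* By (A2), $g'(1)\le-1$. Choose $\epsilon>0$ so that $\Phi>0$, $g'\le-1/2$ and $(zg(z))'\le-1/2$ on $[1-\epsilon,1+\epsilon]$. Consider the birth–death chain of the resistant population with jumps out of $[(1-\epsilon)K,(1+\epsilon)K]$ suppressed. By (B.3), $Z_1$ agrees with this chain on $[t_0,2T]$ with high probability. Let $\varpi$ be its stationary law.

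Run two copies of the chain independently until they meet, and together afterward. They remain ordered. Their expected distance after time $t$ is at most $2\epsilon Ke^{-\lambda_1t/2}$, by the bound on $(zg)'$ and because suppressed jumps only reduce the drift of the distance. Since $T-t_0\gg\log n$, the first claim follows.

Detailed balance gives
$$\frac{(z+1)\varpi(z+1)}{z\varpi(z)}=1+\frac{\lambda_1}{d_1}g(z/K).$$
The logarithm of the right side is $(K-z)/K$ times a factor lying between two positive constants. Hence, on the state space of the chain,
$$ce^{-C(z-K)^2/K}\le\frac{\varpi(z)}{\varpi(\lfloor K\rfloor)}\le Ce^{-c(z-K)^2/K}.$$
Normalizing proves the second claim. $\blacksquare$

### Proof of part (a)

Shrink $\mathcal O$ to a bounded open box whose closure satisfies the hypotheses. We can arrange that either $\tau<1-\beta$ on the whole closure or $\tau>1-\beta$ on the whole closure. In both cases $v>0$.

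Suppose that an estimator of one of the four parameters is consistent almost everywhere in $\mathcal O$. By Fubini's theorem, there are two distinct, arbitrarily close values of $\beta$ for which it is consistent at almost every $(\alpha,\lambda_1,d_1)$ in the corresponding slices.

If the two values are close enough, the images of the slices under
$$(\alpha,\beta,\lambda_1,d_1)\longmapsto\Big(\alpha+\beta-1,\ \frac{\lambda_1}{1-\beta},\ d_1\Big) \tag{F.1}$$
contain a common closed cube of positive volume. Make the cube so small that its two preimages have disjoint ranges for each of $\alpha,\beta,\lambda_0,\lambda_1$. Let $V=(V_1,V_2,V_3)$ be uniform on this cube.

**Step 1: the priors.** On each slice, choose the parameters so that
$$P_n=n^{-V_1},\qquad \zeta_n=\frac{\log n}{V_2},\qquad \begin{cases}\int w\,d\pi=fTV_3,&\text{if }\tau>1-\beta,\\ d_1=V_3,&\text{if }\tau<1-\beta.\end{cases} \tag{F.2}$$
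We check that this is possible and that the resulting parameters have a density bounded uniformly in $n$.

Put $\alpha_*=\alpha+\log_n\lambda_1$, so that $\mu/\lambda_1=n^{-\alpha_*}$. This change of coordinates preserves volume. If time is measured in units of $1/\lambda_1$, the only free parameter in (2.1) on a given slice is $\alpha_*$, and $t_0$ is fixed. Thus $F_n(\alpha_*)=-\log_nP_n$ and $\lambda_1\zeta_n$ are functions of $\alpha_*$ alone. The function $F_n$ is continuous, and it converges uniformly to $\alpha_*+\beta-1$ by Proposition 1.

By scalar comparison, $y_1$ is non-decreasing in $\mu$. Therefore
$$\frac{P_n}\mu=\int_0^{t_0}y_0(s)\exp\Big(\int_s^{t_0}\lambda_1g(y_0+y_1)\,dt\Big)ds$$
is non-increasing in $\mu$. Equivalently, $F_n(x')-F_n(x)\le x'-x$ for $x<x'$.

We now solve the three equations in order.

1. Let $\alpha_*$ be the smallest solution of $F_n(\alpha_*)=V_1$ in the $\alpha$-interval of the box. As a function of $V_1$, it is increasing and does not decrease distances. It therefore has bounded density.
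2. The second equation gives $\lambda_1=(1-\beta+o(1))V_2$, where the factor depends only on $V_1$.
3. The system (2.1) and the measure $\pi$ do not depend on $d_1$, and $\bar b$ is affine in $d_1$. Thus $(fT)^{-1}\int w\,d\pi$ is affine in $d_1$. If $\tau>1-\beta$, Proposition 1 shows that its slope is $1+O(M/T)$ and its intercept is $O(M/T)$. In both cases of (F.2), $d_1$ is therefore an affine function of $V_3$, given $(V_1,V_2)$, with slope tending to $1$.

This triangular construction gives a parameter $\theta_V$ with uniformly bounded density on its slice. It lies within $o(1)$ of the preimage of $V$ under (F.1).

Finally, let $U$ be independent and uniform on $[0,1]$, and multiply every rate, including $\mu$, by $e^{\delta U}$. Here $\delta$ is defined in Appendix D and is the same on both slices. This operation fixes $\alpha_*$ and multiplies $\lambda_1$ and $d_1$ by $1+o(1)$. The resulting prior still has uniformly bounded density and is supported in its slice.

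By dominated convergence, the error of the estimator tends to zero in probability under each prior. Since the parameter ranges are separated, there is a test between the priors whose two error probabilities tend to zero.

**Step 2: the clone spectra agree.** Fix $V$ and work under $\theta_V$. By Proposition 1,
$$0\le w(s)-W\le CfM,\qquad \bar mP_n\asymp fMn^{1-\alpha}. \tag{F.3}$$

Suppose first that $\tau>1-\beta$. Put $\bar w=fTV_3$ and $\eta_V=\bar mn^{-V_1}\psi_{\bar w}$. Then $\bar w\asymp fMn^u$ and $1+\bar w\asymp fMn^v$. The relative entropy of $\mathrm{Poi}(\eta)$ with respect to $\mathrm{Poi}(\eta_V)$ is at most $\sum_j(\eta(j)-\eta_V(j))^2/\eta_V(j)$. By (F.2) and the second bound of Lemma 4, this sum is at most
$$CfMn^{1-\alpha}\,\frac{(fM)^4}{(fMn^u)^2(fMn^v)^3}=Cn^{1-\alpha-2u-3v}\longrightarrow0.$$

Suppose next that $\tau<1-\beta$. Put $\eta_V(j)=\bar mn^{-V_1}\mathbf 1_{\{j=1\}}$. Now $fM\asymp n^{-v}$ and $w(s)\le Cn^{-v}$. Since $\sum_j|\psi_w(j)-\mathbf 1_{\{j=1\}}|\le3w$, the total variation distance between the two Poisson laws is at most
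$$\sum_j|\eta(j)-\eta_V(j)|\le Cn^{1-\alpha-2v}\longrightarrow0.$$

In both cases, Lemma 3 shows that the law of $\xi^\circ$ is within $o(1)$ of $\mathrm{Poi}(\eta_V)$. This last law is the same on both slices.

**Step 3: the remaining observations.** Given $V$, the full data have the law of
$$\big(e^{-\delta U}\gamma_n,\ Z_1(T^*),\ \xi(T^*)\big),\qquad T^*=e^{\delta U}T,$$
for the process with parameter $\theta_V$. Here $\xi(T^*)$ is the spectrum of a biopsy taken at time $T^*$. With high probability $\gamma_n<t_0$, in which case $\gamma_n$ is determined by the history up to $t_0$.

We make four replacements. Each costs $o(1)$ in total variation, uniformly in $V$.

1. By Lemma 2, replace $\xi(T^*)$ by $\xi^\circ$, generated from the state at $t_0$ with independent randomness.
2. By Lemma 5, replace $Z_1(T^*)$ by an independent variable with law $\varpi$.
3. Now $U$ appears only in the first coordinate. Given all other randomness, $\log\gamma_n-\delta U$ is uniform on an interval of length $\delta$. Since $\log(\gamma_n/\zeta_n)=O_P(n^{-\beta/2})=o_P(\delta)$, we may replace $\gamma_n$ by $\zeta_n=(\log n)/V_2$.
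4. The three coordinates are now independent. By Step 2, replace the law of $\xi^\circ$ by $\mathrm{Poi}(\eta_V)$.

Only $\varpi$ still depends on the slice. By Lemma 5, on either slice it dominates a fixed positive multiple of the uniform law on $\{z\in\mathbb Z:|z-K|\le\sqrt n\}$.

After averaging over $V$, the two modified laws of the data therefore dominate $c$ times one common probability measure, with $c>0$ independent of $n$. The two error probabilities of any test between the priors must sum to at least $c-o(1)$. This contradicts Step 1 and proves (a).

### Proof of part (b)

Choose two slices as before, and solve only the equation $P_n=n^{-V_1}$. The rates are not rescaled, and $W$ is the same on both slices.

If $\tau<1-\beta$, Step 2 is unchanged. If $\tau>1-\beta$, take $\eta_V=\bar mn^{-V_1}\psi_W$. By (F.3) and the first bound of Lemma 4, the relative entropy is at most
$$CfMn^{1-\alpha}\,\frac{(fM)^2}{(fMn^u)(fMn^v)^2}=Cn^{1-\alpha-u-2v}\longrightarrow0.$$
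Replacements 1, 2 and 4 of Step 3, with $T^*=T$, apply to the biopsy and give the same contradiction. $\blacksquare$
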